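# Representation Learning for $L$-Decodable POMDPs without a Planning Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

In an $L$-decodable POMDP, the last $L$ steps determine the belief. Zhang, Ren, Xiao, Schuurmans and Dai (2024) gave a PAC guarantee for such processes under a latent variable representation. Their algorithm needs a maximum likelihood oracle and an exact planning oracle. We remove the planning oracle and also lower the sample complexity. With $A$ actions, horizon $H$, latent rank $d$ and model class $\mathcal M$, our algorithm finds an $\varepsilon$-optimal policy from $\tilde O(dH^3A^L\log|\mathcal M|/\varepsilon^2)$ episodes. Apart from likelihood maximization, its running time is polynomial in this quantity, with a degree independent of $L$, on an arbitrary observation space. The same algorithm improves all three kernel bounds of Zhang et al. To our knowledge, the best earlier rank-$d$ bound for $L>1$ was larger by a factor $H$, even with unlimited computation.

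## 1 Introduction

Reinforcement learning (RL) is best understood when the agent sees the state of its environment. With partial observations, planning is PSPACE-hard (Papadimitriou & Tsitsiklis, 1987), and learning can take exponentially many episodes. In practice a short window of recent observations often suffices. Efroni et al. (2022) formalized this as $L$-decodability and showed that the statistical price of such a window is $A^L$, however large the observation space is.

The computational price is less well understood. Chen, Bai and Mei (2023) obtain a bound linear in the latent rank by optimizing over a confidence set of models. Guo et al. (2023) and Zhang et al. (2024) fit a single model by maximum likelihood estimation (MLE), but they must still plan over all windows, and their bounds contain $A^{2L}$. For $L=1$, Huang and Cheng (2026) recently obtained near-optimal sample complexity from MLE and polynomial additional computation. This leaves a question:

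*For every memory length, is MLE the only oracle needed, with samples linear and time polynomial in $A^L$?*

We show that it is.

- We give a planner whose cost is polynomial in $A^L$, the horizon and the inverse accuracy. It needs no latent structure in the fitted model (Section 4.1).
- We give a reward-free exploration rule that uses simulated continuations to decide when to act at random (Section 4.2).
- We prove the bounds below (Section 5).

In the table, $n_0=\log(|\mathcal M|/\delta)/\varepsilon^2$, and $C$ is the normalization constant of Zhang et al. Rewards lie in $[0,1]$ at each step. Logarithms and eigendecay constants are omitted.

| Structure | Earlier episode bound | This paper |
|---|---|---|
| rank $d$ | $d^4H^5A^{2L}n_0$ (Guo et al.); $dH^4A^Ln_0$ (Chen et al.) | $dH^3A^Ln_0$ |
| $\beta$-finite spectrum | $CL\beta^3H^5A^{2L}n_0$ (Zhang et al.) | $\beta H^3A^Ln_0$ |
| $\beta$-exponential decay | $CLH^5A^{2L}n_0$ (Zhang et al.) | $H^3A^Ln_0$ |
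| $\beta$-polynomial decay | $H(CL^2H^4A^{2L}n_0)^{\frac{\beta+1}{\beta-1}}$ (Zhang et al.) | $CH^4A^Ln_0$ |

## 2 Preliminaries

An episode is a sequence $o_1,a_1,\dots,o_H,a_H$, generated by hidden Markov states $s_h$. There are $A\ge2$ actions. Observations lie in a standard Borel space with a $\sigma$-finite reference measure, and the rewards $r_h(o_h,a_h)\in[0,1]$ are known. Policies may be randomized and may use the whole history. We write $v^\pi$ for the expected total reward, and
$$\tau_h=(o_1,a_1,\dots,o_h,a_h),\qquad x_h=(o_{h-L+1},a_{h-L+1},\dots,o_h),\qquad w_h=(x_h,a_h).$$
Here $L\le H$, and windows are truncated at the start of the episode.

**Definition 1 ($L$-decodability; Zhang et al., 2024).** The posterior of $s_h$ given $(\tau_{h-1},o_h)$ is a function of $x_h$. It need not be a point mass.

A *model* is a sequence of conditional densities $P_h(o_{h+1}\mid w_h)$, defined for all windows. We write $P$ for the true model and $\hat P$ for a fitted one. Their trajectory laws are $\mathbb P^\pi$ and $\hat{\mathbb P}^\pi$.

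We prepend $L$ dummy steps and append enough more that $2L$ divides $H$. This multiplies $H$ by at most four. In every model, a dummy step has a fixed observation, no reward, and an action with no effect. The observation $o_{H+1}$ is also a dummy.

For $0\le t\le H-L$, the *forecast* of $x_{t+L}=x$ from $w_t=u$ is
$$F_t(x\mid u)=\prod_{h=t}^{t+L-1}P_h(o_{h+1}\mid w_h),$$
and $\hat F_t$ is defined likewise. Integrals over windows include sums over their actions. Under any policy, the conditional density of $x_{t+L}$ or $w_{t+L}$ given $\tau_t$ is $F_t$ times a product of action probabilities. In particular, it is at most $F_t$. For nonnegative functions, put $D(f,g)=\int(\sqrt f-\sqrt g)^2$.

## 3 Difficulties in Removing the Planning Oracle

**i) Values need not be linear in the representation.** Algorithm 1 of Zhang et al. computes an exactly optimal policy in the fitted model. They propose to implement this by least squares, on the ground that $Q^\pi$ is linear in the latent density $p(\cdot\mid w_h)$. That linearity can fail.

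Let a uniform hidden bit persist for two steps. The observation $o_1$ reveals it with probability $1/2$ and is blank otherwise, and $o_2$ is always blank. The action $a_2$ guesses the bit. The state $s_3=o_3$ records whether the guess was right, and pays $1$ if so. This POMDP is $2$-decodable, and $z=s_2$ is an exact latent variable. Its law after a blank $o_1$ is the average of its laws after the two revealing observations. Yet $Q_1^*$ equals $1/2$ after a blank and $1$ after either of the others.

**ii) Consecutive windows overlap.** For $L=1$, one can plan on a random grid of $G$ observations (Rust, 1997). For general $L$, the same grid produces $G^L$ windows. Since $G$ grows polynomially in $1/\varepsilon$, the cost is $\varepsilon^{-\Omega(L)}$. Sparse sampling (Kearns, Mansour & Ng, 2002) has the same defect.

**iii) Random actions must start before their benefit is visible.** Exploring a window takes $L$ random actions. Whether the window is unfamiliar may only become clear at its end. Trying each starting time in a separate episode costs a factor $H$.

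## 4 Multi-step Alarms

A *probe at time $t$* takes $a_{t+1},\dots,a_{t+L}$ uniformly at random and records $(w_{t+L},o_{t+L+1})$. Its *anchor* is $w_t$. Let $\mathcal U_t$ be the multiset of anchors of past probes at time $t$, and set
$$N_t(x)=\sum_{u\in\mathcal U_t}F_t(x\mid u),\qquad \hat N_t(x)=\sum_{u\in\mathcal U_t}\hat F_t(x\mid u).$$
For a threshold $\theta\in(0,1]$, an *alarm* occurs at step $t+L$ if
$$\hat F_t(x_{t+L}\mid w_t)>\theta\hat N_t(x_{t+L}).$$
Let $T_\theta$ be the step of the first alarm, or $\infty$ if there is none. Before an alarm, the fitted model is accurate and importance weights are bounded. We use the first fact to learn and the second to plan.

### 4.1 Efficient Planning from Three Observations

Cut the episode into $n=H/m$ blocks $y_1,\dots,y_n$ of $m=2L$ steps, and let $y_0$ be empty. The planner maximizes objectives
$$\mathcal J(\pi)=\hat{\mathbb E}^\pi\sum_{b=1}^n\mathbf 1\{T_\theta>bm\}\,g_b(y_b),\qquad |g_b|\le1. \tag{1}$$
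We need two of them.

- The *alarm objective* $\hat{\mathbb P}^\pi(T_\theta<\infty)$ equals $1+\mathcal J(\pi)$ when $g_n=-1$ and the other $g_b$ vanish.
- The *reward objective* takes $g_b$ to be the average reward in block $b$.

**A common reference process.** *Until an alarm, the law of each block is dominated by one process that ignores the past.*

Let $\hat P^{(b)}(y\mid y')$ be the product of the fitted observation densities in block $y_b=y$, given $y_{b-1}=y'$. Let $\chi_b(y',y)$ indicate that no alarm occurs in block $b$. An alarm involves at most $2L$ consecutive steps, so $\chi_b$ depends on these two blocks only.

With $t=(b-1)m$, let $R_b$ be the controlled process that draws $u$ uniformly from $\mathcal U_t$ and runs $\hat P$ from $w_t=u$ for $m$ steps. Write $R_b(y)$ for its observation density. We have
$$\hat P^{(b)}(y\mid y')=\hat F_t(x_{t+L}\mid w_t)\,\hat F_{t+L}(x_{t+2L}\mid w_{t+L}).$$
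The second factor depends only on $y$. When $\chi_b=1$, the first is at most $\theta\hat N_t(x_{t+L})$. Therefore
$$\chi_b(y',y)\hat P^{(b)}(y\mid y')\le B\,R_b(y),\qquad B=\max\{1,\theta\max_t|\mathcal U_t|\}. \tag{2}$$
If $\mathcal U_t$ is empty, the left side vanishes, and we start $R_b$ from any fixed window. Put $W_b=\chi_b\hat P^{(b)}/R_b\in[0,B]$, with $0/0=0$.

To sample the next observation of $R_b$ after a prefix, draw $u$ in proportion to the likelihood of that prefix, then sample from $\hat P$.

**A small tree.** *A block can be solved on a polynomial-size tree that does not depend on the payoff.*

Consider a controlled process of depth $m$ with terminal payoff $f$. Its optimal value satisfies $v(y)=f(y)$ on complete sequences and $v(y)=\mathbb E_o\max_av(y,o,a)$ on prefixes. We estimate it by a multilevel scheme of the kind developed by Beck, Jentzen and Kruse (2020) and Beck et al. (2023).

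Set $U_0=0$. For $l\ge1$, set $U_l(y)=f(y)$ on complete sequences, and otherwise
$$U_l(y)=\sum_{i=1}^l\frac1{5^{l-i}}\sum_{k=1}^{5^{l-i}}\Big[\max_aU_i(y,o_{ik},a)-\max_aU_{i-1}(y,o_{ik},a)\Big]. \tag{3}$$
The $o_{ik}$ are independent draws of the next observation, and every recursive call uses fresh randomness. The sequences at which $f$ is evaluated, which we call *leaves*, do not depend on $f$.

**Shared leaves.** *By (2), the preceding block enters only through a bounded weight in the payoff, so the same trees serve every past.*

For each $b$, draw independent trees for $R_b$ and keep them fixed. Set $V_{n+1}=0$. Working backwards, define $V_b(y')$ as the median of the trees' estimates for the payoff
$$y\mapsto W_b(y',y)\,\big(g_b(y)+V_{b+1}(y)\big),$$
clipped to $[-(n-b+1),\,n-b+1]$. We store $V_{b+1}$ at the leaves of block $b$. Then $V_b$ can be evaluated anywhere without recursion into later blocks.

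The planner returns $\hat v=V_1(y_0)$ and the following policy $\hat\pi$. At each step of block $b$, estimate the value of every action by a fresh run of (3), using the process $\hat P^{(b)}(\cdot\mid y_{b-1})$ and the payoff $\chi_b\cdot(g_b+V_{b+1})$. Take an action with the largest estimate. Lemma 2 specifies the accuracies.

### 4.2 Learning with Exploration

Fix $\varepsilon,\delta\in(0,1)$. Let $J$ be the least positive integer with $(J+1)2^{-J}\le\varepsilon/(4H)$. For $1\le j\le J$, set
$$\iota=2\log\frac{4|\mathcal M|}\delta,\qquad \Lambda=A^L\iota,\qquad \rho_j=2^{-j},\qquad \theta_j=\frac{\rho_J^2}{1000\,\Lambda\rho_j}.$$

**Algorithm 1.** Start with no probes. In round $k=1,2,\dots$, do the following.

1. Fit $\hat P\in\mathcal M$ by MLE on the transitions inside all past probes.
2. For each $j$, plan for the alarm objective at threshold $\theta_j$, with accuracy $\rho_j/4$. Let $\pi_j$ be the returned policy and $\hat v_j$ the estimated alarm probability.
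3. If $\hat v_j\le3\rho_j/4$ for every $j$, plan for the reward objective at threshold $\theta_J$, with accuracy $\varepsilon/(8m)$. Return that policy and stop.
4. Otherwise pick $j$ with $\hat v_j>3\rho_j/4$, and play $\lceil1/\theta_j\rceil$ pairs of episodes. Each episode follows $\pi_j$ until it starts its only probe. The two episodes of a pair use different rules.
   - *Uniform rule.* Probe at a uniformly random $t\in\{0,\dots,H-L\}$.
   - *Rehearsal rule.* At each $t\le H-L$, extend the real history $\tau_t$ by $L$ steps simulated from $\hat P$ and $\pi_j$. Probe at the first $t$ for which the extended history has $T_{\theta_j}=t+L$. If there is no such $t$, do not probe.
5. After all these episodes, add the new anchors to the sets $\mathcal U_t$.

Each planner call in round $k$ is given failure probability $\delta/(8(J+1)k^2)$.

**Remark (Reward-free exploration).** Rewards are used only in the last planner call, so they can be specified after all data are collected.

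## 5 Theoretical Analysis

**Assumption 1 (Realizability and access).** The class $\mathcal M$ is finite and contains $P$. An oracle maximizes likelihood over $\mathcal M$. The one-step densities of a fitted model can be sampled and evaluated.

We count these queries, reward evaluations and real arithmetic operations at unit cost, as Huang and Cheng (2026) do. Appendix C shows that, under the assumptions of Zhang et al., no integral over the latent variable has to be evaluated.

**Assumption 2 (Latent variable representation).** For each $t$ there are probability densities $p_t(\cdot\mid u)$ on a $\sigma$-finite space $(\mathcal Z,\nu)$, indexed by the windows $u$ that can occur, with two properties.

- Given $w_t=u$, the next $L$ true observations can be generated by drawing $z\sim p_t(\cdot\mid u)$ and then running a controlled process that depends on the past only through $z$.
- There is a function $\bar p_t$ with $\int\bar p_t\,d\nu\le\kappa<\infty$ such that $p_t(\cdot\mid u)\le\bar p_t$ for all $u$.

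Let $d(\omega)\ge1$ be the least dimension such that, for each $t$, all the $p_t(\cdot\mid u)$ lie within distance $\omega$ of a subspace of $L_1(\nu)$ of at most that dimension. The space $\mathcal Z$ may depend on $t$. At dummy steps it is a single point.

Assumption 2 concerns only the true model, and the algorithm does not need to know $\kappa$ or $d(\cdot)$. If the hidden transitions have rank $d$, take $z=s_{t+1}$. Then $d(0)\le d$. Also $\kappa<\infty$, because a bounded set in a finite-dimensional subspace of $L_1$ has an integrable envelope.

**Theorem 1 (PAC guarantee, informal version of Theorem 2).** *Let $d=d(\omega)$ for a suitable $\omega=1/\mathrm{poly}(H,\kappa,1/\varepsilon)$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal policy after*
$$\tilde O\Big(\frac{\min\{d,H\kappa\}\,H^3A^L\log(|\mathcal M|/\delta)}{\varepsilon^2}\Big)$$
*episodes and $\tilde O(\min\{d,H\kappa\}H^2/\varepsilon)$ MLE calls. All other computation is polynomial in the episode bound, with an absolute degree.*

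Appendix A.1 derives the kernel rows of the table.

**Remark (Optimality).** Efroni et al. (2022) prove a lower bound of $\Omega(A^L/\varepsilon^2)$ episodes, so neither samples nor time can be sublinear in $A^L$. For $L=1$, Huang and Cheng (2026) prove a lower bound of $\Omega(dH^3A\log|\mathcal M|/\varepsilon^2)$, which Theorem 1 matches up to logarithms. We do not prove a lower bound in all parameters jointly for $L>1$.

## 6 Related Work

MLE-based representation learning was developed for low-rank MDPs by Agarwal et al. (2020) and Uehara, Zhang and Sun (2022). Ren et al. (2023) treated kernel latent variables, and Guo et al. (2023) and Zhang et al. (2024) treated short memory.

The closest result is that of Huang and Cheng (2026) for $L=1$. They control trajectory error by the probability of a first uncertainty mark, measure uncertainty against past fitted predictions, and count informative samples by a volume argument. Our alarms and Lemma 8(b) serve the same purposes. Theorem 1 recovers their homogeneous and inhomogeneous rates by taking $\mathcal M=\Theta$ and $\mathcal M=\Theta^H$ for a kernel class $\Theta$. The block planner and the rehearsal rule are what handle general $L$.

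Stopping at unfamiliar situations goes back to Kearns and Singh (2002). Our ratio is a multi-step form of the pushforward objective of Amortila, Foster and Krishnamurthy (2024). Lemma 8 adapts the coverability argument of Xie et al. (2023) and the bucketing argument of Russo and Van Roy (2013).

On the planning side, reusing weighted samples across states is due to Rust (1997); see also Belomestny and Schoenmakers (2024). Our planner combines this with multilevel nested estimation, which descends from Giles (2008), using the domination (2) supplied by the data. Golowich, Moitra and Rohatgi (2022) and Dobson, Jog and Shiu (2026) give quasi-polynomial planners for classes of known tabular POMDPs.

## 7 Conclusion

An MLE oracle suffices to learn $L$-decodable POMDPs with latent variable representations, using samples linear and time polynomial in $A^L$. The result is theoretical. We have not optimized the degree of the running time, which is large, and we report no experiments.

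## A Theoretical Analysis

### A.1 Technical Conditions

We check that the setting of Zhang et al. satisfies Assumption 2. Their analysis factors the law of $s_{t+1}$ given $w_t$ through $z$, which gives the first property. They also assume a Mercer kernel $\mathcal K$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, such that
$$\|p_t(\cdot\mid u)\|_{\mathcal H_{\mathcal K}}\le1,\qquad \int\mathcal K(z,z)\,d\nu\le1,\qquad \Big\|\int p(x_{t+L}\mid\cdot)\,g(x_{t+L})\,dx_{t+L}\Big\|_{\mathcal H_{\mathcal K}}\le C\ \text{ for }|g|\le1. \tag{4}$$

**Proposition 1.** *Under (4), one can take $\kappa=C$. Moreover $d(\omega)\le i$ whenever $i\ge1$ and $C\sqrt{\lambda_{i+1}}\le\omega$.*

*Proof.* Taking $g=1$ shows that the constant function $1$ has norm at most $C$. The reproducing property gives $1\le C\sqrt{\mathcal K(z,z)}$ and $p_t(z\mid u)\le\sqrt{\mathcal K(z,z)}$. Hence $p_t(z\mid u)\le C\mathcal K(z,z)$, which is the required envelope, and $\nu(\mathcal Z)\le C^2$.

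The unit ball of $\mathcal H_{\mathcal K}$ lies within $L_2$ distance $\sqrt{\lambda_{i+1}}$ of the span of the first $i$ eigenfunctions. By Cauchy–Schwarz, the $L_1$ distance is at most $C\sqrt{\lambda_{i+1}}$. ∎

Thus $d(0)\le\beta$ for a $\beta$-finite spectrum, and $d(\omega)=O(\log^{1/\beta}(2C/\omega))$ under $\beta$-exponential decay. The bound $\kappa\le C$ gives the last row of the table and uses no eigendecay condition.

### A.2 Formal Proof

**Lemma 1 (Multilevel estimator).** *Let $|f|\le1$, and let $y$ have $s$ steps remaining. Then $\mathbb E(U_l(y)-v(y))^2\le(46A)^s4^{-l}$, and computing $U_l(y)$ takes at most $(4A)^s8^l$ calls.*

*Proof.* Both claims are clear if $s=0$ or $l=0$. We induct on $s$. Put $\Gamma^2=A(46A)^{s-1}$. The squared error of a maximum is at most the sum of the squared errors, so
$$\big\|\max_aU_i(y,o,a)-\max_av(y,o,a)\big\|_2\le\Gamma2^{-i}.$$
The expectations in (3) telescope to $\mathbb E\max_aU_l(y,o,a)$, so the bias is at most $\Gamma2^{-l}$. The brackets in (3) are independent, and one at level $i$ has $L_2$ norm at most $3\Gamma2^{-i}$. The variance is therefore at most $9\Gamma^2\sum_i4^{-i}5^{i-l}\le45\Gamma^24^{-l}$. This proves the first claim.

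The number of calls is at most
$$1+A(4A)^{s-1}\sum_i5^{l-i}(8^i+8^{i-1})\le1+3A(4A)^{s-1}8^l\le(4A)^s8^l.\qquad∎$$

Since $A\ge2$, root mean square error $\alpha\le1$ costs $A^{O(m)}\alpha^{-3}$ calls. By Chebyshev's and Hoeffding's inequalities, the median of $O(\log(2/\delta'))$ copies has error at most $2\alpha$ with probability at least $1-\delta'$.

**Lemma 2 (Planning).** *Fix any model $\hat P$, anchors, threshold and objective (1), and let $\eta,\delta_0\in(0,1)$. The planner can be run so that, with probability at least $1-\delta_0$,*
$$\sup_\pi\mathcal J(\pi)\le\hat v+\eta,\qquad \mathcal J(\hat\pi)\ge\hat v-\eta.$$
*Planning, and each action of $\hat\pi$, take time $\mathrm{poly}(A^L,H,\sum_t|\mathcal U_t|,1/\eta,\log(1/\delta_0))$.*

*Proof.* Set $\alpha=\eta/(4n)$ and $\delta'=\alpha\delta_0/(nBA^m)$. Let $\bar V_b(y')$ be the optimal value of the process $\hat P^{(b)}(\cdot\mid y')$ with payoff $\chi_b\cdot(g_b+V_{b+1})$. By change of measure, it is also the optimal value of $R_b$ with payoff $W_b\cdot(g_b+V_{b+1})$. The latter payoff is bounded by $Bn$.

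Put $\Delta_b=|V_b-\bar V_b|\le2n$. The trees of block $b$ are independent of $V_{b+1}$. Clipping cannot increase the error, since $|\bar V_b|\le n-b+1$. By Lemma 1, trees of total size $A^{O(m)}(Bn/\alpha)^3\log(2/\delta')$ ensure that
$$\Pr(\Delta_b(y')>\alpha)\le\delta'\quad\text{for each fixed }y'.$$

We next control these errors for all policies at once, including policies that depend on the trees. Let $\mu_b$ have density $BR_b$, and let $\mu_0$ be the unit mass at $y_0$. Each $\mu_b$ has mass at most $BA^m$ and does not depend on the trees. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta_0$,
$$\sum_b\mu_{b-1}(\Delta_b>\alpha)\le\alpha.$$
Write $I_b=\mathbf 1\{T_\theta>bm\}$. By (2), under any policy the law of $y_b$ restricted to $\{I_b=1\}$ is at most $\mu_b$. So on this event, every policy satisfies
$$\hat{\mathbb E}^\pi\sum_bI_{b-1}\Delta_b(y_{b-1})\le n\alpha+2n\alpha. \tag{5}$$

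Telescoping gives
$$\mathcal J(\pi)-\hat v=\sum_b\hat{\mathbb E}^\pi\Big[I_{b-1}\Big(\chi_b\cdot(g_b+V_{b+1})(y_b)-V_b(y_{b-1})\Big)\Big].$$
Given the earlier blocks, the first term in parentheses has expectation at most $\bar V_b(y_{b-1})$. With (5), this gives $\mathcal J(\pi)\le\hat v+3n\alpha$.

Let $\hat\pi$ estimate each action value with root mean square error $\alpha/(2mA)$. Its expected loss is at most $\alpha/m$ per step. The same conditional expectation is then at least $\bar V_b(y_{b-1})-\alpha$, so $\mathcal J(\hat\pi)\ge\hat v-4n\alpha$.

Finally, evaluating $V_b$ takes one pass over the trees of block $b$ and their stored leaf values. Evaluating $W_b$ or sampling from $R_b$ takes polynomially many model queries. Planning and acting make polynomially many such evaluations. ∎

For Lemmas 3–5, fix a round in which
$$\sum_t\sum_{u\in\mathcal U_t}D\big(\hat F_t(\cdot\mid u)\hat P_{t+L},\ F_t(\cdot\mid u)P_{t+L}\big)\le\Lambda, \tag{6}$$
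where the integrals are over $(w_{t+L},o_{t+L+1})$. By Lemma 7, this holds in all rounds with probability at least $1-\delta/4$. Let
$$\ell_h=\prod_{i<h}\frac{P_i(o_{i+1}\mid w_i)}{\hat P_i(o_{i+1}\mid w_i)}.$$

**Lemma 3 (Accuracy before the first alarm).** *We have $\sum_tD(\hat N_t,N_t)\le\Lambda$. For any $\pi$ and $\theta$, the true and fitted laws of the trajectory stopped at $o_{T_\theta}$ satisfy $D\le40\theta\Lambda$. The event*
$$G=\{\ell_h\in[1/4,4]\text{ for all }h\le\min(T_\theta,H)\}$$
*satisfies $\hat{\mathbb P}^\pi(G^c)\le32\theta\Lambda$.*

*Proof.* Let $D_t=D(\hat N_t\hat P_{t+L},N_tP_{t+L})$. The reverse triangle inequality in $\ell_2$ gives $(\sqrt{\sum a_i}-\sqrt{\sum b_i})^2\le\sum(\sqrt{a_i}-\sqrt{b_i})^2$. Applied to the sum over anchors, it turns (6) into $\sum_tD_t\le\Lambda$. Its integral form, applied to the last observation, gives $D(\hat N_t,N_t)\le D_t$. This holds with the integral taken over $w_{t+L}$, and hence also over $x_{t+L}$.

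Put $e_h(w)=D(\hat P_h(\cdot\mid w),P_h(\cdot\mid w))$. The identity
$$\sqrt{\hat N}\big(\sqrt{\hat P}-\sqrt P\big)=\big(\sqrt{\hat N\hat P}-\sqrt{NP}\big)+\big(\sqrt N-\sqrt{\hat N}\big)\sqrt P$$
gives $\int\hat N_te_{t+L}\le4D_t$.

If $t+L<T_\theta$, then $\hat F_t\le\theta\hat N_t$ at the observed window. Also $e_h=0$ on the dummy steps $h<L$. Conditioning on each $\tau_t$ yields
$$\hat{\mathbb E}^\pi\sum_{h<\min(T_\theta,H)}e_h(w_h)\le\theta\sum_t\int\hat N_te_{t+L}\le4\theta\Lambda.$$
Apply Lemma 6 to the stopped trajectory. The actions contribute nothing, because they have the same conditional laws in both models. ∎

**Lemma 4 (Stopping certificate).** *If $\hat{\mathbb P}^\pi(T_{\theta_j}<\infty)\le\rho_j$ for all $j$, then $\mathrm{TV}(\hat{\mathbb P}^\pi,\mathbb P^\pi)\le\varepsilon/(4H)$.*

*Proof.* Let $\hat f$ and $f$ be the trajectory densities. The thresholds increase with $j$, so the events
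$$E_1=\{T_{\theta_1}=\infty\},\qquad E_j=\{T_{\theta_{j-1}}<\infty=T_{\theta_j}\}\quad(2\le j\le J)$$
partition $\{T_{\theta_J}=\infty\}$. They satisfy $\hat{\mathbb P}^\pi(E_j)\le2\rho_j$.

On $E_j$, stopping at $T_{\theta_j}$ changes nothing. Use $(\hat f-f)_+\le2\sqrt{\hat f}\,|\sqrt{\hat f}-\sqrt f|$, Cauchy–Schwarz and Lemma 3 to get
$$\int_{E_j}(\hat f-f)_+\le2\sqrt{2\rho_j\cdot40\theta_j\Lambda}\le\rho_J.$$
The remaining event contributes at most $\rho_J$. The total is at most $(J+1)\rho_J\le\varepsilon/(4H)$. ∎

We now show that frequent alarms in the fitted model produce informative probes in the true one. At scale $j$ and for a policy $\pi$, put
$$\vartheta=\frac{\theta_j}{64},\qquad S_t=\{F_t(x_{t+L}\mid w_t)>\vartheta N_t(x_{t+L})\},\qquad q_t=\mathbb P^\pi(S_t\mid\tau_t),\qquad \xi=\frac{\rho_J}{100H}.$$
The *gain* of an episode is $q_t$ if it probes at time $t$, and $0$ if it does not probe.

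**Lemma 5 (Progress).** *Suppose $\hat{\mathbb P}^\pi(T_{\theta_j}<\infty)\ge\rho_j/2$. In the true environment, the uniform rule has expected gain at least $\rho_j/(10H)$. The rehearsal rule has gain at least $\xi$ with probability at least $\rho_j/50$.*

*Proof.* Write $\theta=\theta_j$, $T=T_\theta$ and $\rho=\rho_j$, and note that $\theta\Lambda\le\rho/1000$. If an event is determined by the stopped trajectory and contained in $G$, its fitted probability is at most four times its true probability.

*Most alarms are genuine.* On $G\cap\{T=t+L\}$ we have $F_t/\hat F_t=\ell_{t+L}/\ell_t\ge1/16$, so $F_t>4\vartheta\hat N_t$. If $S_t$ also fails, then $N_t>4\hat N_t$, and therefore
$$F_t\le\vartheta N_t\le4\vartheta\Big(\sqrt{N_t}-\sqrt{\hat N_t}\Big)^2.$$
Changing measure and conditioning on $\tau_t$ gives
$$\sum_t\hat{\mathbb P}^\pi(G,\,T=t+L,\,S_t^c)\le16\vartheta\sum_tD(\hat N_t,N_t)\le\theta\Lambda/4.$$
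Let $E=\bigcup_t(G\cap\{T=t+L\}\cap S_t)$. Together with Lemma 3, this shows
$$\hat{\mathbb P}^\pi(\{T<\infty\}\setminus E)\le33\theta\Lambda\le0.033\rho. \tag{7}$$

*Uniform rule.* The expected gain is at least
$$\frac1H\sum_t\mathbb P^\pi(S_t)\ge\frac{\hat{\mathbb P}^\pi(E)}{4H}\ge\frac{\rho}{10H}.$$

*Rehearsal rule.* Call $\tau_t$ *useful* if $q_t\ge\xi$ and $\ell_t\ge1/4$. Since $\mathbb P^\pi(S_t,\,q_t<\xi)\le\xi$, inequality (7) gives
$$\sum_t\hat{\mathbb P}^\pi(T=t+L,\ \tau_t\text{ not useful})\le0.033\rho+4H\xi\le0.073\rho. \tag{8}$$

First suppose the environment is $\hat P$. Draw a whole trajectory under $\pi$, and attach an independent rehearsal to each prefix. Let $I_t$ indicate that the rehearsal at time $t$ has $T=t+L$, and let $X=\sum_tI_t$. Given the trajectory, the $I_t$ are independent with means $\hat q_t=\hat{\mathbb P}^\pi(T=t+L\mid\tau_t)$. Thus $\mathbb EX\ge\rho/2$, and
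$$\mathbb E\Big[I_t\sum_{t'>t}I_{t'}\Big]=\mathbb E\big[\hat q_t\,\hat{\mathbb P}^\pi(t+L<T<\infty\mid\tau_t)\big]\le\mathbb EI_t.$$
It follows that $\mathbb EX^2\le3\mathbb EX$, and so $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge\rho/6$.

By (8), the probability that $I_t=1$ at some prefix that is not useful is at most $0.073\rho$. The rule therefore probes at a useful prefix with probability at least $0.09\rho$.

Now replace the environment by $P$. Given $\tau_t$, the rehearsals up to time $t$ have the same law as before. The density of a useful prefix is multiplied by $\ell_t\ge1/4$. Summing over $t$, the probability is at least $0.09\rho/4\ge\rho/50$. ∎

**Theorem 2 (PAC guarantee in polynomial time).** *Under Assumptions 1 and 2, let*
$$d=d\Big(\frac{\xi^2}{24\kappa}\Big),\qquad d_{\rm eff}=\min\{H\kappa,\ d\log(2d/\xi)\}.$$
*With probability at least $1-\delta$, all of the following hold.*

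1. *Algorithm 1 stops after $O(J^3d_{\rm eff}H^3A^L\iota/\varepsilon^2)$ episodes and $O(J^2d_{\rm eff}H^2/\varepsilon)$ MLE calls, where $J=O(\log(2H/\varepsilon))$.*
2. *The last fitted model satisfies $\sup_\pi\mathrm{TV}(\hat{\mathbb P}^\pi,\mathbb P^\pi)\le\varepsilon/(4H)$. The returned policy is $\varepsilon$-optimal among all history-dependent policies.*
3. *All other computation, and each action of the returned policy, take time $\mathrm{poly}(A^L,H,d_{\rm eff},1/\varepsilon,\iota)$, with an absolute degree.*

*Proof.* Call a round *valid* if (6) holds and its planner calls succeed. Validity is determined before the round's episodes are played. By Lemmas 2 and 7, all rounds are valid with probability at least $1-\delta/2$.

*Total gain is bounded.* Consider a probe at scale $j$ and time $t$, with history $\tau_t$ and anchor $u$. Let $\mathcal X=\{x:F_t(x\mid u)>\vartheta N_t(x)\}$. Let $\sigma$ be the continuation of $\pi_j$ after the fixed history $\tau_t$, and write $\sigma(x)$ for its product of action probabilities along $x$.

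Let $\psi(z)\in[0,1]$ be the probability of $\mathcal X$ when $\sigma$ controls the process started from $z$. By Assumption 2,
$$\langle p_t(\cdot\mid u'),\psi\rangle=\int_{\mathcal X}F_t(x\mid u')\sigma(x)\,dx\quad\text{for all }u'.$$
Hence, with $\mathcal U_t$ as at the start of the round,
$$q_t=\langle p_t(\cdot\mid u),\psi\rangle\ge\vartheta\sum_{u'\in\mathcal U_t}\langle p_t(\cdot\mid u'),\psi\rangle.$$
For a fixed rule, scale and time, each round contributes at most $\lceil1/\theta_j\rceil\le1/\vartheta$ probes. So Lemma 8 applies, with rounds as batches.

For the $i$-th pair of episodes, played at scale $j$, let $X_i$ be $\theta_j$ times the gain of the uniform episode. Let $X_i'$ equal $\theta_j$ if the rehearsal episode has gain at least $\xi$, and $0$ otherwise. Summing Lemma 8 over scales and times gives, almost surely,
$$\sum_iX_i\le384JH\kappa,\qquad \sum_iX_i'=O\big(JHd\log(2d/\xi)\big). \tag{9}$$

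*Number of episodes.* The product $\gamma=\theta_j\rho_j=\rho_J^2/(1000\Lambda)$ does not depend on $j$. In a valid round that does not stop, Lemma 2 gives $\hat{\mathbb P}^{\pi_j}(T_{\theta_j}<\infty)\ge\rho_j/2$. By Lemma 5, the conditional means given the past satisfy
$$\mathbb E_{i-1}X_i\ge\frac{\gamma}{10H},\qquad \mathbb E_{i-1}X_i'\ge\frac{\gamma}{50}.$$

We have $0\le\iota X_i\le1$, and $e^{-x}\le1-x/2$ on $[0,1]$. Hence $\exp\big(\iota\sum_{i\le K}(\tfrac12\mathbb E_{i-1}X_i-X_i)\big)$ is a supermartingale in $K$. By Ville's inequality, with probability at least $1-\delta/4$,
$$\sum_{i\le K}\mathbb E_{i-1}X_i\le2\sum_{i\le K}X_i+1\quad\text{for all }K.$$
The same holds for $X_i'$. All these events hold together with probability at least $1-\delta$.

With (9), the number of pairs is then $O(JHd_{\rm eff}/\gamma)$. Minimality of $J$ gives $1/\rho_J\le8JH/\varepsilon$, which yields the episode bound. Every round but the last has at least $1/\theta_J$ pairs, so there are $O(JHd_{\rm eff}/\rho_J)$ rounds. This proves part 1. Part 3 follows from part 1 and Lemma 2.

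*Accuracy.* At termination, Lemma 2 gives $\sup_\pi\hat{\mathbb P}^\pi(T_{\theta_j}<\infty)\le\rho_j$ for every $j$. Lemma 4 then gives the total variation bound. For the reward objective and every $\pi$, it follows that
$$v^\pi-\varepsilon/4-H\rho_J\le m\mathcal J(\pi)\le v^\pi+\varepsilon/4.$$
The last planner call maximizes $m\mathcal J$ to within $\varepsilon/4$. Since $H\rho_J\le\varepsilon/4$, the returned policy is $\varepsilon$-optimal. ∎

## B Technical Lemmas

Lemma 6 is a form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024). Lemma 7 is the usual MLE argument (see Agarwal et al., 2020). We include proofs of both.

**Lemma 6 (Likelihood ratios).** *Let $\mathbb Q$ and $\mathbb Q'$ be laws of a finite sequence. Let $e_i$ be $D$ between the two conditional laws of term $i$, and put $\mathcal E=\mathbb E_{\mathbb Q}\sum_ie_i$. Let $\ell_i$ be the likelihood ratio of $\mathbb Q'$ to $\mathbb Q$ for the first $i$ terms. Then $\mathbb Q(\exists i:\ell_i\notin[1/4,4])\le8\mathcal E$ and $D(\mathbb Q,\mathbb Q')\le10\mathcal E$.*

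*Proof.* Under $\mathbb Q$, the process $Y_i=\sqrt{\ell_i}$ satisfies $\mathbb E_{i-1}Y_i=Y_{i-1}(1-e_i/2)$. Let $Y$ be its value at the first exit from $[1/2,2]$, or its final value if it never exits. Since $\mathbb EY^2\le1$, and $Y_{i-1}\le2$ up to the exit,
$$\mathbb E(Y-1)^2\le2-2\mathbb EY\le2\mathcal E.$$
On exit, $(Y-1)^2\ge1/4$, which gives the first claim. On exit we also have $Y\le2(Y-1)^2$. Therefore
$$D(\mathbb Q,\mathbb Q')=2-2\mathbb EY_{\rm final}\le2-2\mathbb EY+2\mathbb E[Y;\text{exit}]\le10\mathcal E.\qquad∎$$

**Lemma 7 (MLE guarantee).** *With probability at least $1-\delta/4$, inequality (6) holds in every round.*

*Proof.* The decision to probe depends only on the past and on internal randomness. So a probe from $u$ at time $t$ has conditional density $A^{-L}F_t(\cdot\mid u)P_{t+L}$.

Fix $M\in\mathcal M$. For probe $i$, let $Z_i$ be the likelihood ratio of $M$ to $P$, and let $e_i$ be $D$ between its two conditional laws. Since $\mathbb E_{i-1}\sqrt{Z_i}=1-e_i/2$ given the anchor, the running product of the factors $\sqrt{Z_i}\,e^{e_i/2}$ is a supermartingale.

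By Ville's inequality and a union bound, with probability at least $1-\delta/4$ this product stays below $4|\mathcal M|/\delta$ for every $M$. For the MLE we have $\prod_iZ_i\ge1$, so $\sum_ie_i\le\iota$. Multiplying by $A^L$ gives (6). ∎

**Lemma 8 (Counting informative anchors).** *Let $\vartheta,\xi\in(0,1]$. Consider a sequence $(p_i,\psi_i)$, split into consecutive batches of size at most $1/\vartheta$. Each $p_i$ is one of the densities of Assumption 2 at a fixed time, and $\psi_i:\mathcal Z\to[0,1]$. Let $n_i$ be the sum of the $p_s$ in earlier batches. Suppose that $q_i:=\langle p_i,\psi_i\rangle\ge\vartheta\langle n_i,\psi_i\rangle$ for all $i$. Then:*

*(a) $\sum_iq_i\le6\kappa/\vartheta$.*

*(b) The number of $i$ with $q_i\ge\xi$ is $O(d\log(2d/\xi)/\vartheta)$, where $d=d(\xi^2/(24\kappa))$.*

*Proof.* (a) Let $\bar p$ be the envelope. We have
$$\frac{q_i}2\le\Big\langle p_i-\frac\vartheta2n_i,\ \psi_i\Big\rangle\le\int p_i\,\mathbf 1\{n_i<2\bar p/\vartheta\}\,d\nu.$$
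Fix $z$ and consider the last batch in which the indicator equals one. Earlier batches contribute less than $2\bar p(z)/\vartheta$ to the sum of the integrands. That batch contributes at most $\bar p(z)/\vartheta$. Integrating proves (a).

(b) Place the indices with $q_i\ge\xi$, in order, into $\lceil3/\vartheta\rceil$ buckets. When $i$ arrives, fewer than $1/\vartheta$ buckets contain an index from its batch. Among the others, fewer than $2/\vartheta$ have $\sum_{s\in\text{bucket}}\langle p_s,\psi_i\rangle>q_i/2$. Put $i$ in a bucket of neither kind.

Take a bucket with $K$ members. Each member $i$ satisfies $\sum_{s<i}\langle p_s,\psi_i\rangle\le q_i/2$, the sum being over the bucket. Part (a), with $\vartheta=1$ and singleton batches, gives $K\le6\kappa/\xi$.

The $2^K$ subset sums of the bucket's densities are $\xi/2$-separated in $L_1$. To see this, test the difference of two sums against $\psi_i$, where $i$ is the largest index that belongs to exactly one of the two subsets.

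Replace each density by a nearest point of the approximating subspace. Each difference moves by at most $K\xi^2/(24\kappa)\le\xi/4$. We obtain $2^K$ points that are $\xi/4$-separated in a ball of radius $2K$, in a normed space of dimension at most $d$. Comparing volumes gives $2^K\le(1+16K/\xi)^d$, so $K=O(d\log(2d/\xi))$. ∎

## C Implementation without Latent Integrals

Suppose, as Zhang et al. do, that every candidate has the form $\int p_h(z\mid w)p_h(o\mid z)\,d\nu$ and satisfies (4). Suppose we can only sample $z\sim p_h(\cdot\mid w)$ as a function of $w$ and a random seed, and sample and evaluate $p_h(o\mid z)$. Then Theorem 2 still holds, with failure probability $2\delta$ and a running time that is also polynomial in $C$.

In each round, draw $M$ independent seeds and let $z_{h,i}(w)$ be the resulting samples from the fitted model. Replace $\hat P$ by the explicit mixture
$$\tilde P_h(o\mid w)=\frac1M\sum_{i=1}^Mp_h(o\mid z_{h,i}(w)).$$

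Fix $h$ and $w$. Then $\|\tilde P_h(\cdot\mid w)-\hat P_h(\cdot\mid w)\|_1$ is the largest deviation between the empirical and true means of $\varphi_g(z)=\int p_h(o\mid z)g(o)\,do$, over $|g|\le1$. These functions are bounded by $1$ and, by (4), have kernel norm at most $C$. Also $\mathbb E\sqrt{\mathcal K(z,z)}\le\int\mathcal K(z,z)\,d\nu\le1$.

Split the deviation according to whether $\sqrt{\mathcal K(z,z)}>M^{1/3}$. By Markov's inequality, the part where this holds contributes at most $2M^{-1/3}$ in expectation. On the other part, the feature $\mathcal K(z,\cdot)$ has second moment at most $M^{1/3}$, so the contribution is at most $C\sqrt{M^{1/3}/M}$. The expected $L_1$ error is therefore at most $(2+C)M^{-1/3}$.

Let there be $K$ past probes. Let $\Phi$ be the sum of these $L_1$ errors over the $L+1$ transitions of every probe, averaged over windows drawn from the probe's law under $\hat P$. By the chain rule for total variation and $D\le\|\cdot\|_1$, $\Phi$ bounds the sum of $D$ between the probe laws of $\tilde P$ and $\hat P$.

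The mean of $\Phi$ is at most $K(L+1)(2+C)M^{-1/3}$, and one seed changes it by at most $2K(L+1)/M$. By McDiarmid's inequality, $M=\mathrm{poly}(K,L,C,\log(2k/\delta))$ gives $\Phi\le1$ in round $k$ with probability at least $1-\delta/(2k^2)$.

By the triangle inequality for $\sqrt D$, the model $\tilde P$ then satisfies (6) with $\iota$ replaced by $2\iota+2$. Appendix A.2 never uses that the fitted model belongs to $\mathcal M$, so its proofs apply to $\tilde P$ with this value of $\iota$. ∎
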